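\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{Multilevel cutting-plane algorithm with oracle complexity below $\eps^{-4}$ for solving stochastic variational inequalities\\ under the Minty condition}
\author{Claude}
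\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study Lipschitz stochastic variational inequalities in $\R^n$ that have a Minty point. The known methods reach residual $\eps$ with about $\eps^{-4}$ oracle calls. We give a cutting-plane algorithm whose exponent is strictly smaller in every fixed dimension. For mean-square Lipschitz samples the exponent is $2$ if $n\le6$, $4-8/(n-2)$ if $7\le n\le10$, and $4-8/(n-3)$ if $n\ge11$. A lower bound for all randomized algorithms shows that it is optimal for $n\le6$ and for $n\ge11$. If only the mean operator is Lipschitz, we prove that the optimal exponent is $4-4/(n-1)$ for $n\ge5$. The algorithm needs no problem constants, allows unbounded feasible sets and unbounded variance, and uses polylogarithmically many sequential rounds. When every solution is a Minty point, its iterates converge almost surely to the solution nearest to the initial point.
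\end{abstract}

\section{Introduction}

Let $X\subseteq\R^n$ be nonempty, closed and convex, let $\xi$ be a random variable with values in $\Xi$, and let $f:X\times\Xi\to\R^n$ be measurable with mean $F(x):=\E[f(x,\xi)]$. The stochastic variational inequality (SVI) asks for $x^*\in X$ with
\begin{equation}\label{svi}
F(x^*)^T(x-x^*)\ge0,\quad\forall x\in X.
\end{equation}
Its solution set is written $X^*$. We call $x^*\in X$ a \emph{Minty point} if
\begin{equation}\label{minty}
F(x)^T(x-x^*)\ge0,\quad\forall x\in X.
\end{equation}
Every solution of a pseudomonotone problem is a Minty point, but \eqref{minty} also covers many operators that are not pseudomonotone. The operator $F$ is accessible only through evaluations of $f$, called oracle calls. We ask how many calls are needed to make the residual at most $\eps$. Throughout, $\eps$ bounds the residual itself and not its square.

\subsection{Extragradient methods under the Minty condition}

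Iusem et al.\ \cite{I17,I19} combined extragradient steps with growing mini-batches. They proved almost sure convergence, with $\mathcal O(\eps^{-2})$ iterations and $\widetilde{\mathcal O}(\eps^{-4})$ oracle calls, and in \cite{I19} a line search removes the need to know the Lipschitz constant. Our starting point is the paper of Long, He and Huang \cite{LHH}, who proposed a Bregman version. Assuming that every solution is a Minty point, they state almost sure convergence and the same complexities for the Bregman natural residual. (Their bounds are expressed in terms of its square.)

Other work has relaxed the hypotheses or simplified the method, with the same exponent $4$. Examples are the operator extrapolation of Kotsalis et al.\ \cite{KLL}, the method without growing batches of Pethick et al.\ \cite{P}, the results of Alacaoglu and Kim \cite{AK} for weak Minty problems with unbounded variance, and the restarted line search of Xiao et al.\ \cite{XSX} for pseudomonotone problems. For monotone operators, $\widetilde{\mathcal O}(\eps^{-2})$ calls suffice \cite{CL,A26}. A bound $\mathcal O(\eps^{-3})$ for nonmonotone problems is announced in \cite{JO}. Theorem \ref{thm:lower} below shows that for $n\ge12$ no such residual bound can hold under the Minty condition and Lipschitz samples alone.

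\subsection{Methods that use the dimension}

With exact values of $F$, Anagnostides et al.\ \cite{AFSZ} solve the problem under \eqref{minty} in time polynomial in $n$ and $\log(1/\eps)$; see \cite{SFJ} for inclusions. This is the work closest to ours in method. It inserts an extragradient step in the ellipsoid method to get cuts of depth about $\eps^2$. Certifying such a cut from noisy values costs about $\eps^{-4}$ samples, so a direct stochastic version gains nothing.

Without \eqref{minty}, finding a Brouwer fixed point on an $m$-dimensional grid of side $N$ takes on the order of $N^{m-1}$ exact queries for $m\ge2$ \cite{HPV,CD,CT}. For stationary points of smooth functions, the gains available in fixed dimension were studied by Vavasis \cite{V} and by Bubeck and Mikulincer \cite{BM}.

This leaves the following question. For the SVI in $\R^n$ with a Minty point, can the exponent $4$ be lowered, and what is its correct value?

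\subsection{Contributions}

We treat two oracle models, indexed by $\beta\in\{0,1\}$. For $\beta=1$ the samples are mean-square Lipschitz, which covers the setting of \cite{LHH} and the Lipschitz case of \cite{I19}. For $\beta=0$ only $F$ is Lipschitz. Define
\begin{equation}\label{pdef}
p_1(n):=\begin{cases}2,&n\le6,\\[1pt] 4-\frac8{n-2},&7\le n\le10,\\[2pt] 4-\frac8{n-3},&n\ge11,\end{cases}
\qquad
p_0(n):=\begin{cases}2,&n\le2,\\[1pt] 4-\frac4n,&n=3,4,\\[2pt] 4-\frac4{n-1},&n\ge5.\end{cases}
\end{equation}

\begin{itemize}
\item Given one Minty point, we reach residual $\eps$ with $\eps^{-p_\beta(n)-o(1)}$ oracle calls, and $p_\beta(n)<4$ for all $n$. The $\mathcal O(\eps^{-2})$ sequential iterations of \cite{LHH} are replaced by $\mathcal O(\log^4(1/\eps))$ rounds of calls (Theorem \ref{thm:upper} and Corollary \ref{cor}).

\item The algorithm does not know the Lipschitz constant, the noise level or the distance to a solution. Under the Minty assumption of \cite{LHH} it converges almost surely, and we identify the limit (Theorem \ref{thm:as}).

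\item The exponent $p_\beta(n)$ is optimal among all randomized algorithms, except possibly for $\beta=1$, $7\le n\le10$ and for $\beta=0$, $n\in\{3,4\}$ (Theorem \ref{thm:lower}). In these six cases a gap remains; see Table \ref{tab}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcccccc|cccc}
\toprule
&\multicolumn{6}{c|}{Lipschitz samples ($\beta=1$)}&\multicolumn{4}{c}{Lipschitz mean ($\beta=0$)}\\
$n$&$\le6$&7&8&9&10&$\ge11$&$\le2$&3&4&$\ge5$\\
\midrule
Earlier upper bound&4&4&4&4&4&4&4&4&4&4\\[2pt]
Theorem \ref{thm:upper}&2&$\frac{12}5$&$\frac83$&$\frac{20}7$&3&$4-\frac8{n-3}$&2&$\frac83$&3&$4-\frac4{n-1}$\\[3pt]
Theorem \ref{thm:lower}&2&2&$\frac{12}5$&$\frac83$&$\frac{20}7$&$4-\frac8{n-3}$&2&2&$\frac83$&$4-\frac4{n-1}$\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/\eps$. The first row is the bound of \cite{I17,I19,LHH,AK}.}\label{tab}
\end{table}

These results concern oracle complexity in fixed dimension. Our constants grow rapidly with $n$, whereas those of extragradient methods do not, and we do not count arithmetic operations.

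Section 2 collects the assumptions and tools. Section 3 describes the algorithm and proves its convergence. Section 4 contains the upper and lower complexity bounds, and Section 5 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball, $\Pi_X$ for the projection onto $X$, and $N_X(x)$ for the normal cone. For a random vector $Y$, let $|Y|_2:=(\E\|Y\|^2)^{1/2}$. The least number of balls of radius $s$ that cover a set $Z$ is $\mathcal N(Z,s)$. The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line. An initial point $x_0\in X$ is given.

Let $\xi_1,\xi_2,\dots$ be unobserved independent copies of $\xi$. In one oracle call, an algorithm chooses $x\in X$ and an index $i$, new or already used, and receives $f(x,\xi_i)$. A \emph{round} is a set of calls that are all chosen before any of them is answered.

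\begin{assumption}\label{ass:lip}
There is $L\ge1$ such that for all $x,y\in X$:
\begin{itemize}
\item[(i)] $\|F(x)-F(y)\|\le L\|x-y\|$ and $|f(x,\xi)|_2\le L(1+\|x-x_0\|)$;
\item[(ii)] if $\beta=1$, also $|f(x,\xi)-f(y,\xi)|_2\le L\|x-y\|$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:minty}
There is at least one Minty point.
\end{assumption}

\begin{remark}
The hypotheses of \cite{LHH} imply both assumptions with $\beta=1$. As printed, Assumption 2.1(i) of \cite{LHH} compares $f(x,\xi)$ with $f(y,\eta)$ for different samples, and taking $x=y$ shows that it excludes noise. Its usual form \cite{I19} has $\eta=\xi$ and a square-integrable modulus. That form, together with a finite second moment at one point, also implies Assumption \ref{ass:lip}.
\end{remark}

We measure accuracy by
\[
\res(x):=\dist\big(0,F(x)+N_X(x)\big),\quad x\in X.
\]
The next lemma shows that it dominates both measures used in \cite{LHH}.

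\begin{lemma}\label{lem:res}
Let $F$ be continuous and $x\in X$.
\begin{itemize}
\item[(i)] $F(x)^T(x-y)\le\res(x)\|x-y\|$ for all $y\in X$. In particular, if $X$ is bounded, the gap $\sup_{y\in X}F(x)^T(x-y)$ is at most $\operatorname{diam}(X)\res(x)$.
\item[(ii)] Let $V(x,z)=s(z)-s(x)-\nabla s(x)^T(z-x)$, where $s$ is differentiable and $\alpha$-strongly convex on $X$. If $\gamma>0$ and $x^+$ minimizes $\gamma F(x)^Tz+V(x,z)$ over $z\in X$, then $\|x-x^+\|\le\frac\gamma\alpha\res(x)$.
\item[(iii)] If $\res(x_k)\to0$, every cluster point of $\{x_k\}$ is in $X^*$.
\item[(iv)] The Minty points form a closed convex subset of $X^*$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\nu\in N_X(x)$ we have $F(x)^T(x-y)\le(F(x)+\nu)^T(x-y)$. This gives (i), and (iii) follows by taking limits. The optimality condition for $x^+$ gives $\alpha\|x-x^+\|^2\le\gamma F(x)^T(x-x^+)$, so (i) implies (ii). The set in (iv) is the intersection of $X$ with closed half-spaces. To see that it lies in $X^*$, apply \eqref{minty} at $x^*+t(x-x^*)$, divide by $t$ and let $t\downarrow0$.
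\end{proof}

We use the following standard properties of the Brouwer degree of a continuous map $\Phi$ on a cube with no zero on the boundary \cite[Section 2.1]{FP}. The degree depends only on the boundary values. It is additive under subdivision into cubes whose boundaries contain no zero. If it is nonzero, then $\Phi$ has a zero. It equals $1$ if the cube is centered at $0$ and $\Phi(u)^Tu>0$ on the boundary. We also need three known results.

\begin{lemma}[John \cite{J}]\label{lem:john}
A compact convex set $K\subset\R^n$ with nonempty interior contains a unique ellipsoid $\bar z+A\B$ of maximal volume, with $A$ symmetric positive definite. Moreover, $K\subseteq\bar z+nA\B$.
\end{lemma}

\begin{lemma}[Median of means \cite{NY}]\label{lem:mom}
Let $Y$ be a random vector in $\R^n$ with $|Y|_2\le S$, let $0<\eta\le S$ and $0<\gamma\le\frac12$. From at most $CS^2\eta^{-2}\log(1/\gamma)$ independent copies of $Y$, the coordinatewise median of means gives a vector within $\eta$ of $\E Y$ with probability at least $1-\gamma$.
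\end{lemma}

Let $\mathcal G:=\{0,\dots,N-1\}^m$. A map $\varphi:\mathcal G\to\{0,\pm e_1,\dots,\pm e_m\}$ is a \emph{Brouwer function} if $w+\varphi(w)\in\mathcal G$ for all $w$, and $\|\varphi(w)-\varphi(w')\|_\infty\le1$ whenever $\|w-w'\|_\infty\le1$.

\begin{lemma}[{Chen and Teng \cite[Theorem 2.2]{CT}}]\label{lem:ct}
For each $m\ge2$ there is $c_m>0$ such that the following holds for all large $N$. If a randomized algorithm finds a zero of every Brouwer function on $\mathcal G$ with probability at least $\frac14$, then it queries at least $c_mN^{m-1}$ values in the worst case.
\end{lemma}

The theorem in \cite{CT} bounds the expected number of queries needed to find a zero. The form above follows by repeating the algorithm, since one query verifies a zero.

\section{Algorithm and convergence analysis}

\subsection{Algorithm}

We first solve a normalized problem to a given accuracy $\eps\in(0,1)$. A problem is \emph{normalized} if $X\subseteq\B$ and, for all $x,y\in X$,
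\begin{equation}\label{norm}
\|F(x)-F(y)\|\le\|x-y\|,\qquad|f(x,\xi)|_2\le1,\qquad|f(x,\xi)-f(y,\xi)|_2\le\|x-y\|\ \text{ if }\beta=1.
\end{equation}
The goal is an \emph{$\eps$-pair}, that is, $x\in X$ and $\nu\in N_X(x)$ with $\|F(x)+\nu\|\le\eps$.

We may assume $n\ge2+4\beta$. Otherwise we append zero coordinates to $X$ and $f$ and delete them from the output, which does not change $p_\beta(n)$. Put
\[
a:=\begin{cases}0,&n\le4+6\beta,\\1,&n\ge5+6\beta,\end{cases}\qquad q:=2\beta+a,\qquad m:=n-q-1\ge1,\qquad p:=p_\beta(n).
\]
By \eqref{pdef},
\begin{equation}\label{pprop}
p=4-\frac{4(1+\beta)}{m+1}\qquad\text{and}\qquad p\ge2+a.
\end{equation}
Let $J$ be the least integer with $h:=2^{-J}\le\eps/(200n)$. Write $\Pi:=\Pi_X$ and, for $z\in\R^n$,
\[
P(z):=h^{-2}(z-\Pi z)\in N_X(\Pi z),\qquad G(z):=F(\Pi z)+P(z).
\]
Thus $G$ is Robinson's normal map \cite{R} with a large weight on the known part $P$.

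\paragraph{Estimators.} We estimate $F\circ\Pi$ on $\Omega:=[-3n,3n)^n$ by a multilevel scheme in the manner of Heinrich \cite{H}. Let $[z]_j:=2^{-j}\lfloor2^jz\rfloor$ coordinatewise, and set
\[
\Delta_0(z,\xi):=f(\Pi[z]_0,\xi),\qquad\Delta_j(z,\xi):=f(\Pi[z]_j,\xi)-f(\Pi[z]_{j-1},\xi)\quad(j\ge1).
\]
The vector $\Delta_j(z,\xi)$ depends on $z$ only through $[z]_j$, and $|\Delta_j(z,\xi)|_2\le2\sqrt n\,2^{-\beta j}$ by \eqref{norm}.

An \emph{entry} is a triple $(l,j,[z]_j)$ with $0\le j\le l\le2J$ and $z\in\Omega$. There are at most $2^{CJ}$ entries. To each one we attach, using its own samples, the estimate of $\E\Delta_j(z,\xi)$ from Lemma \ref{lem:mom}. Its accuracy is $2^{-l}/(l+1)$, and its failure probability is $h^3$ divided by the number of entries. Let $\widehat F_l(z)$ be the sum of the estimates attached to $(l,j,[z]_j)$ for $j=0,\dots,l$. An estimate is computed when it is first needed and is then stored.

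Let $\mathcal E$ be the event that all estimates, computed or not, have the stated accuracy. Then $\mathbb P(\mathcal E)\ge1-h^3$. The means telescope to $F(\Pi[z]_l)$, so on $\mathcal E$
\begin{equation}\label{acc}
\|\widehat F_l(z)-F(\Pi z)\|\le2\sqrt n\,2^{-l},\qquad\forall z\in\Omega,\ 0\le l\le2J.
\end{equation}
This bound is uniform, so it applies to adaptively chosen points.

\paragraph{Two procedures.} The first procedure looks for a zero of a surrogate of $G$ within a small $m$-dimensional slice. It uses bisection with a boundary invariant, as in \cite{CD}. Its input is a point $\bar z\in[-1,1]^n$, a matrix $U\in\R^{n\times m}$ with orthonormal columns, and a power of two $\rho\in[h,\frac12]$.

\algbox{\textbf{Procedure A (Zero in a slice)}

\textbf{Step 0:} Let $W:=[-2\rho,2\rho]^m$. Let $\widetilde F:W\to\R^n$ be the piecewise multilinear interpolant of the values $\widehat F_J(\bar z+Uw)$, $w\in W\cap h\mathbb Z^m$. Compute only the grid values on $\partial W$. Define
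\[
\Phi(u):=U^T\big(\widetilde F(u)+P(\bar z+Uu)\big)+\Lambda(\|u\|-\rho)_+\,u,
\]
where $\Lambda$ is the least positive integer with $\Phi(u)^Tu>0$ on $\partial W$. The current cube is $W$.

\textbf{Step 1:} If the current cube has side $h$, return a zero of $\Phi$ in it.

\textbf{Step 2:} Split the current cube into $2^m$ equal cubes and compute the grid values on their boundaries. If $\Phi$ has a zero on one of these boundaries, return it. Otherwise take a subcube on which $\Phi$ has nonzero degree as the current cube, and go to Step 1.}

The second procedure cuts a cube until it is thin in all but $q$ directions. Like the method of inscribed ellipsoids \cite{TKE}, it works from the ellipsoid of Lemma \ref{lem:john}. Its input is a closed dyadic cube $Q\subseteq[-1,1]^n$ of side $D$ and a power of two $\rho\in[h,D/2]$.

\algbox{\textbf{Procedure B (Flattening a cube)}

\textbf{Step 0:} Set $K:=Q$, $T_0:=\lceil n(4n)^n\ln(4\sqrt n/h)\rceil$, and define $l$ by $2^{-l}=h\rho/D$.

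\textbf{Step 1:} Let $\bar z+A\B$ be the maximal ellipsoid in $K$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A$. If $\sigma_{q+1}\le\rho$, return $K$.

\textbf{Step 2:} Let the columns of $U$ be orthonormal eigenvectors for $\sigma_{q+2},\dots,\sigma_n$. Get $u$ from Procedure A with input $(\bar z,U,\rho)$. Set $z:=\bar z+Uu$ and $v:=\widehat F_l(z)+P(z)$. If $\|v\|\le\eps/2$, \emph{report} the pair $(\Pi z,P(z))$ and stop.

\textbf{Step 3:} Replace $K$ by $K\cap\{y:v^T(y-\bar z)\le\frac12\|Av\|\}$. If $T_0$ cuts have been made, return $\emptyset$. Otherwise go to Step 1.}

All points at which an estimator is evaluated lie within distance $\sqrt n$ of $[-1,1]^n$, hence in $\Omega$. Each cut keeps a neighborhood of $\bar z$, so $K$ always has nonempty interior. Here and below, ties are broken by a fixed measurable rule.

\paragraph{The main algorithms.} Let $b:=1$ if $p>2$, and $b:=\lceil\sqrt J\rceil$ if $p=2$. Define
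\begin{equation}\label{sched}
j_0:=0,\qquad j_{i+1}:=\min\Big\{J,\ j_i+\Big\lceil\frac{(p-2)J-aj_i}2\Big\rceil+b\Big\},\qquad D_i:=2^{-j_i}.
\end{equation}
By \eqref{pprop}, the integers $j_i$ increase strictly until they reach $J$. Let $I$ be the first index with $j_I=J$.

\algbox{\textbf{Algorithm 1 (Multilevel cutting-plane algorithm)}

\textbf{Step 0:} Let $\mathcal Q_0$ consist of the $2^n$ closed unit cubes that form $[-1,1]^n$.

\textbf{Step 1:} For $i=0,\dots,I-1$ (phase $i$), run Procedure B with $\rho=D_{i+1}$ on all $Q\in\mathcal Q_i$ in parallel. If a pair is reported, output it and stop. Otherwise, for each $Q$, put into $\mathcal Q_{i+1}$ the closed dyadic subcubes of $Q$ of side $D_{i+1}$ that meet the set returned for $Q$.

\textbf{Step 2:} For each $Q\in\mathcal Q_I$, take a vertex $z$ of $Q$ and set
\[
\bar x:=\Pi z,\qquad x:=\Pi\big(\bar x-\widehat F_J(z)\big),\qquad\nu:=\bar x-\widehat F_J(z)-x.
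\]
If $\|x-\bar x\|\le\eps/4$ for some $Q$, output the corresponding $(x,\nu)$. Otherwise output nothing.}

For a general problem we add a search over the radius of a ball around $x_0$. Fix a nondecreasing sequence of positive integers $M_k\to\infty$ with $M_k\le2^k$, and write $X_r:=X\cap(x_0+r\B)$.

\algbox{\textbf{Algorithm 2 (Algorithm 1 with radius search)}

For $k=1,2,\dots$, put $M:=M_k$ and $\eps_k:=2^{-k}/(3M^2)$, and do the following.

\textbf{Step 1:} For all $r\in\{\frac1M,\frac2M,\dots,M\}$ in parallel, run Algorithm 1 on the set $(X_r-x_0)/M$ with the oracle $f(x_0+M\,\cdot\,,\xi)/(2M^2)$ and accuracy $\eps_k/(2M^2)$. If it outputs $(x',\nu')$, set $x^r:=x_0+Mx'$ and $\nu^r:=2M^2\nu'$.

\textbf{Step 2:} Accept $r$ if there was an output and $\dist(\nu^r,N_X(x^r))\le2M^2\eps_k$. Let $x_k:=x^r$ for the least accepted $r$. If no $r$ is accepted, let $x_k:=x_0$.}

\begin{remark}
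(i) An extragradient step moves a distance of about $\eps$ and gives a cut of depth about $\eps^2$. Procedure A searches up to distance $\rho\gg\eps$ using only rough values, and gives a margin of about $\eps\rho$. The one accurate value needed for the cut is then much cheaper. The schedule \eqref{sched} balances the two costs.

(ii) Each sample is used at no more than two points. If $\beta=0$, the two terms of $\Delta_j$ may use independent samples, so one evaluation per sample is enough.
\end{remark}

\subsection{Convergence analysis}

\begin{lemma}\label{lem:slice}
For every realization of the samples, Procedure A is well defined and returns a zero of $\Phi$ after at most $CJ$ rounds. The set $Z$ of points at which it evaluates $\widehat F_J$ satisfies
\[
\mathcal N(Z,s)\le CJ\max\{1,\rho/s\}^{m-1},\qquad\forall s>0.
\]
\end{lemma}

\begin{proof}
On the boundary of a grid cube, $\widetilde F$ is determined by the grid values on that boundary. The integer $\Lambda$ exists because $\|u\|\ge2\rho$ on the compact set $\partial W$. Hence $\Phi$ has degree $1$ on $W$. By additivity, Step 2 finds either a zero or a subcube of nonzero degree. A cube of side $h$ and nonzero degree contains a zero, and $\Phi$ is known on all of it from its vertices.

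There are at most $J+2$ splittings. So $Z$ lies in an isometric image of the boundaries of at most $CJ$ cubes in $\R^m$ of side at most $4\rho$, which gives the covering bound.
\end{proof}

The central fact is that every cut keeps a whole ball around each Minty point in $Q$.

\begin{lemma}\label{lem:cut}
Let the problem be normalized and let $\mathcal E$ occur. Every pair reported by Procedure B is an $\eps$-pair. If $Q$ contains a Minty point $x^*$ and no pair is reported, then the returned set contains $x^*$.
\end{lemma}

\begin{proof}
By \eqref{acc},
\begin{equation}\label{verr}
\|v-G(z)\|\le2\sqrt n\,h\rho/D\le2\sqrt n\,h.
\end{equation}
So $\|v\|\le\eps/2$ implies $\|G(z)\|\le\eps$, which is the first assertion.

Now let $x^*\in Q$ be a Minty point, and consider a cut, so that $\|v\|>\eps/2$. Put $d:=z-\Pi z$. By \eqref{minty} and $P(z)\in N_X(\Pi z)$, we have $G(z)^T(x^*-\Pi z)\le0$. Since $\|F\|\le1$ on $X$,
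\[
G(z)^T(x^*-z)\le-G(z)^Td\le\|d\|-h^{-2}\|d\|^2\le h^2/4.
\]
Also $\|u\|\le2\sqrt n\rho$, and so $\|x^*-z\|\le3\sqrt nD$. With \eqref{verr} and $h\le\rho$, this gives
\begin{equation}\label{cut1}
v^T(x^*-z)\le h^2/4+6nh\rho\le7nh\rho.
\end{equation}

Let $\mu:=\Lambda(\|u\|-\rho)_+$ and $e:=U^Tv+\mu u$. Since $\Phi(u)=0$, we have $e=U^T(\widehat F_l(z)-\widetilde F(u))$. The vector $\widetilde F(u)$ is a convex combination of values of $\widehat F_J$ at points within $\sqrt nh$ of $z$. Hence $\|\widetilde F(u)-F(\Pi z)\|\le3\sqrt nh$, and $\|e\|\le5\sqrt nh$. Because $\mu=0$ unless $\|u\|>\rho$,
\[
\mu\|u\|^2\ge\rho\|\mu u\|\ge\rho\big(\|U^Tv\|-\|e\|\big).
\]
Therefore
\begin{equation}\label{cut2}
v^T(z-\bar z)=(e-\mu u)^Tu\le\|e\|(\|u\|+\rho)-\rho\|U^Tv\|\le15nh\rho-\rho\|U^Tv\|.
\end{equation}
Since $\sigma_{q+1}>\rho$, we also have $\|Av\|\ge\rho\|v-UU^Tv\|$. Combining this with \eqref{cut1} and \eqref{cut2},
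\[
\tfrac12\|Av\|-v^T(x^*-\bar z)\ge\tfrac\rho2\|v-UU^Tv\|+\rho\|U^Tv\|-22nh\rho\ge\tfrac\rho2\|v\|-22nh\rho\ge\tfrac\rho4\|v\|.
\]
The last step uses $22nh\le\eps/8\le\|v\|/4$. Thus every cutting half-space contains $x^*+\frac\rho4\B$.

It remains to show that fewer than $T_0$ cuts are made. By what we just proved, $K$ always contains $x^*+\frac h{4\sqrt n}(Q-x^*)$. Hence
\begin{equation}\label{vol}
\vol K\ge\big(h/(4\sqrt n)\big)^n\vol Q.
\end{equation}
On the other hand, a cut removes the interior of the ellipsoid $\bar z+A\big(\frac34\frac{Av}{\|Av\|}+\frac14\B\big)\subseteq K$. By Lemma \ref{lem:john}, its volume is at least $(4n)^{-n}\vol K$. After $T_0$ cuts we would have $\vol K<\exp(-T_0(4n)^{-n})\vol Q$, contradicting \eqref{vol}.
\end{proof}

\begin{proposition}\label{prop}
For a normalized problem, the following holds with probability at least $1-\eps^3$. Any output of Algorithm 1 is an $\eps$-pair, and there is an output if a Minty point exists.
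\end{proposition}

\begin{proof}
Suppose that $\mathcal E$ occurs. Lemma \ref{lem:cut} covers the outputs of Step 1. An output of Step 2 has $\nu\in N_X(x)$ and
\[
\|F(x)+\nu\|\le\|F(x)-F(\bar x)\|+\|F(\bar x)-\widehat F_J(z)\|+\|\bar x-x\|\le\eps/2+2\sqrt nh\le\eps.
\]
Suppose that $x^*$ is a Minty point and that Step 1 gives no output. By Lemma \ref{lem:cut} and induction, $x^*$ lies in a cube of $\mathcal Q_I$. This cube has side $h$, so its point $\bar x$ satisfies $\|\bar x-x^*\|\le\sqrt nh$. Lemma \ref{lem:res}(iv) gives $x^*=\Pi(x^*-F(x^*))$. Hence
\[
\|x-x^*\|\le\|\bar x-x^*\|+\|\widehat F_J(z)-F(x^*)\|\le4\sqrt nh,
\]
and $\|x-\bar x\|\le5\sqrt nh\le\eps/4$. So Step 2 gives an output.
\end{proof}

\begin{theorem}\label{thm:as}
Let Assumptions \ref{ass:lip} and \ref{ass:minty} hold. Let $x^*$ be the Minty point nearest to $x_0$, and let $k_0$ be the first index with $M_{k_0}\ge\max\{L,\|x_0-x^*\|+2\}$. The iterates of Algorithm 2 have the following properties.
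\begin{itemize}
\item[(i)] For $k\ge k_0$, $\mathbb P\big(\res(x_k)>2^{-k}\big)\le8^{-k}$ and $\E[\res(x_k)^2]\le2\cdot4^{-k}$.
\item[(ii)] Almost surely, $\{x_k\}$ is bounded, $\res(x_k)\le2^{-k}$ for all large $k$, and all cluster points lie in $X^*$.
\item[(iii)] If every solution is a Minty point, then $x_k\to x^*=\Pi_{X^*}(x_0)$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $k\ge k_0$, and put $M:=M_k$ and $r^*:=\|x_0-x^*\|$. Since $L\le M$ and $L(1+M)\le2M^2$, all $M^2$ problems of Step 1 are normalized. Outside an event of probability at most $M^2\eps_k^3=8^{-k}/(27M^4)$, the conclusion of Proposition \ref{prop} holds for all of them. Assume that it does. Then every output satisfies $\nu^r\in N_{X_r}(x^r)$ and $\|F(x^r)+\nu^r\|\le\eps_k$. So every accepted $r$ has $\res(x^r)\le3M^2\eps_k=2^{-k}$.

Take a trial radius $r\in[r^*+\frac1M,r^*+\frac2M]$. We show that it is accepted. The point $x^*$ is a Minty point on $X_r$, so there is an output $(x,\nu):=(x^r,\nu^r)$. The set $X$ meets the interior of $x_0+r\B$, so the sum rule for normal cones gives
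\[
\nu=\nu_0+\mu(x-x_0),\qquad\nu_0\in N_X(x),\quad\mu\ge0,
\]
with $\mu=0$ unless $\|x-x_0\|=r$. If $\mu=0$, then $r$ is accepted. Otherwise, using $(F(x)+\nu_0)^T(x-x^*)\ge0$,
\[
\mu r(r-r^*)\le\mu(x-x_0)^T(x-x^*)\le(F(x)+\nu)^T(x-x^*)\le2r\eps_k.
\]
Thus $\|\nu-\nu_0\|=\mu r\le2M^2\eps_k$, and $r$ is again accepted. We conclude that
\begin{equation}\label{good}
\res(x_k)\le2^{-k}\qquad\text{and}\qquad\|x_k-x_0\|\le r^*+2/M_k.
\end{equation}

On the exceptional event we still have $x_k\in X_M$, so $\res(x_k)\le\|F(x_k)\|\le2M^2$. This proves (i). By the Borel--Cantelli lemma, \eqref{good} holds almost surely for all large $k$, and Lemma \ref{lem:res}(iii) gives (ii). Every cluster point is then a solution at distance at most $r^*$ from $x_0$. In case (iii), $X^*$ is closed and convex by Lemma \ref{lem:res}(iv), and $x^*$ is its only such point.
\end{proof}

\begin{remark}
The hypothesis in (iii) is Assumption 3.2 of \cite{LHH}. Theorem 3.1 of that paper asserts convergence to an unspecified solution, whereas here the limit is deterministic. Parts (i) and (ii) need only one Minty point. By Lemma \ref{lem:res}(ii), they control the Bregman natural residual at the last iterate for every distance generating function.
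\end{remark}

\section{Convergence rate and complexity}

We first bound the cost of the algorithms and then prove the lower bound. We write $\omega(\eps)$ for any factor of the form
\[
C\log^C(e/\eps)\quad\text{if }p_\beta(n)>2,\qquad\qquad C\exp\big(C\sqrt{\log(e/\eps)}\big)\quad\text{if }p_\beta(n)=2.
\]
In both cases $\omega(\eps)=\eps^{-o(1)}$.

\subsection{Upper bound}

\begin{lemma}\label{lem:cost}
Evaluating $\widehat F_l$ on a set $Z\subseteq\Omega$ takes at most
$CJ^4\,4^l\sup_{2^{-l}\le s\le1}s^{2\beta}\mathcal N(Z,s)$ oracle calls.
\end{lemma}

\begin{proof}
For each $j\le l$, the map $z\mapsto[z]_j$ takes at most $C\mathcal N(Z,2^{-j})$ values on $Z$. By Lemma \ref{lem:mom}, each corresponding entry costs at most $CJ^34^{l-\beta j}$ calls. Now sum over $j\le l\le2J$.
\end{proof}

The next lemma says that the surviving cubes form a set of dimension about $q$.

\begin{lemma}\label{lem:count}
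Let $S_i$ be the union of the cubes in $\mathcal Q_i$. For every realization of the samples,
\[
\#\mathcal Q_i\le C^{i+1}D_i^{-q}\qquad\text{and}\qquad\mathcal N(S_i,s)\le C^{i+1}s^{-q}\quad(D_i\le s\le1).
\]
\end{lemma}

\begin{proof}
We use induction on $i$, the case $i=0$ being clear. Let $K\ne\emptyset$ be returned for $Q\in\mathcal Q_i$. Then $K\subseteq\bar z+nA\B$ with $\sigma_1\le\sqrt nD_i$ and $\sigma_{q+1}\le D_{i+1}$. So the selected subcubes of $Q$ lie in a rectangular box with $q$ sides at most $CD_i$ and $n-q$ sides at most $CD_{i+1}$. Comparing volumes, there are at most $C(D_i/D_{i+1})^q$ of them. For $D_{i+1}\le s\le D_i$, the box is covered by $C(D_i/s)^q$ balls of radius $s$. Multiplying by $\#\mathcal Q_i$ gives the first bound, and the second one for these $s$. For $s\ge D_i$, use $S_{i+1}\subseteq S_i$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every realization of the samples, Algorithm 1 makes at most $\eps^{-p_\beta(n)}\omega(\eps)$ oracle calls, in at most $C\log^3(e/\eps)$ rounds. On a normalized problem with a Minty point, it outputs an $\eps$-pair with probability at least $1-\eps^3$.
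\end{theorem}

\begin{proof}
The last assertion is Proposition \ref{prop}. There are $I\le J$ phases. In each of them a cube requires at most $T_0\le CJ$ passes of at most $CJ$ rounds. This bounds the number of rounds.

To count calls, let $\Gamma$ denote any factor of the form $C^{I+1}J^C$. Consider phase $i$, and write $j:=j_i$, $j':=j_{i+1}$, $D:=2^{-j}$ and $\rho:=2^{-j'}$. Let $Z_1$ be the set of points $z$ produced in Step 2 of Procedure B. Let $Z_2$ be the set of points at which Procedure A evaluates $\widehat F_J$. Both sets lie within distance $CD$ of $S_i$. Use the covering bound of Lemma \ref{lem:count} for $s\ge D$, and its cardinality bound with Lemma \ref{lem:slice} for $s<D$. This gives, for $0<s\le1$,
\[
\mathcal N(Z_1,s)\le\Gamma\max\{s,D\}^{-q},\qquad\mathcal N(Z_2,s)\le\Gamma\max\{s,D\}^{-q}\max\{1,\rho/s\}^{m-1}.
\]
Since $q=2\beta+a$, we have $s^{2\beta}\max\{s,D\}^{-q}\le D^{-a}$. On $[h,\rho]$, the monomial $s^{2\beta}D^{-q}(\rho/s)^{m-1}$ is largest at an endpoint. By Lemma \ref{lem:cost}, the phase therefore costs at most
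\[
\Gamma\Big[\Big(\frac D{h\rho}\Big)^2D^{-a}+h^{2\beta-2}D^{-q}\Big(\frac\rho h\Big)^{m-1}\Big]=\Gamma\big(2^{E_1}+2^{E_2}\big),
\]
where
\[
E_1:=2J+2(j'-j)+aj,\qquad E_2:=(2-2\beta)J+qj+(m-1)(J-j').
\]

From \eqref{sched} we get $E_1\le pJ+2b+2$. We claim that $E_2\le pJ$. If $j'=J$, then $E_2\le(2+a)J\le pJ$. Otherwise \eqref{sched} gives $E_2\le\ell(j)$ for the affine function
\[
\ell(t):=(2-2\beta)J+qt+(m-1)\Big(J-t-\frac{(p-2)J-at}2\Big).
\]
By \eqref{pprop},
\[
\ell(0)=\Big(2-2\beta+\frac{2(1+\beta)(m-1)}{m+1}\Big)J=pJ,\qquad\ell(J)\le(2+a)J\le pJ.
\]
Hence $\ell\le pJ$ on $[0,J]$, which proves the claim.

By Lemmas \ref{lem:cost} and \ref{lem:count}, Step 2 of Algorithm 1 costs at most $\Gamma h^{-2-a}\le\Gamma2^{pJ}$. The total is thus at most $C^{I+1}J^C4^b2^{pJ}$, and $2^J\le C/\eps$.

If $p=2$, then $b=\lceil\sqrt J\rceil$ and $I\le\lceil\sqrt J\rceil$. If $p>2$, then $b=1$. In that case $(p-2)J-aj_i\ge(p-2)(J-j_i)$, so $J-j_{i+1}\le(2-\frac p2)(J-j_i)$ and $I\le C\log J$. In both cases $C^{I+1}J^C4^b\le\omega(\eps)$.
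\end{proof}

\begin{cor}\label{cor}
Let Assumptions \ref{ass:lip} and \ref{ass:minty} hold, and let $p=p_\beta(n)$.
\begin{itemize}
\item[(i)] Algorithm 2 computes $x_1,\dots,x_k$ with at most $T_k:=M_k^{18}2^{pk}\omega(2^{-k})$ oracle calls and $Ck^4$ rounds.
\item[(ii)] Let $M_k=k$. For $0<\eps\le2^{-k_0}$ and $k=\lceil\log_2(2/\eps)\rceil$, we have $\E[\res(x_k)^2]\le\eps^2$ after at most $\eps^{-p}\omega(\eps)$ calls. Almost surely, $\res(x_k)\le T_k^{-1/p+o(1)}$ as $k\to\infty$.
\end{itemize}
\end{cor}

\begin{proof}
Iteration $k$ consists of $M_k^2$ parallel runs with accuracy $2^{-k}/(6M_k^4)\ge2^{-5k}/6$. Theorem \ref{thm:upper} and $p<4$ give (i). Part (ii) follows from (i) and Theorem \ref{thm:as}.
\end{proof}

\begin{remark}
The choice $M_k=\lceil2^{\sqrt k}\rceil$ keeps the complexity $\eps^{-p-o(1)}$ and reduces $k_0$ to $\mathcal O(\log^2(L+\|x_0-x^*\|+2))$. For comparison, the bounds in \cite{I19,LHH,AK} correspond to the rate $T^{-1/4}$ after $T$ calls, up to logarithmic factors.
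\end{remark}

\subsection{Lower bound}

Put $\underline p_\beta(n):=2$ for $n\le3+4\beta$, and
\[
\underline p_\beta(n):=4-\frac{4(1+\beta)}{n-1-2\beta}\qquad\text{for }n>3+4\beta.
\]
Then $\underline p_\beta(n)=p_\beta(n)$ for $n\le2+4\beta$ and for $n\ge5+6\beta$. The symbols $m$, $l$ and $u$ are defined afresh in this subsection.

We begin by turning a Brouwer function $\varphi$ on $\mathcal G=\{0,\dots,N-1\}^m$ into a vector field. Let $\psi_w$, $w\in\mathcal G$, be the multilinear hat functions of the grid. For $u\in\R^m$, let $\bar u$ be its projection onto $[0,N-1]^m$ and let $\operatorname{cl}(u)$ be its projection onto $[-1,1]^m$. Define
\begin{equation}\label{Hdef}
H(u):=\operatorname{cl}(u-\bar u)-\sum_{w\in\mathcal G}\psi_w(\bar u)\varphi(w).
\end{equation}

\begin{lemma}\label{lem:H}
The map $H$ is bounded and Lipschitz, with constants depending only on $m$, and $H(u)^Tu\ge-N$ for all $u$. If $\|H(u)\|<1/\sqrt m$, then one of the at most $2^m$ points $w$ with $\psi_w(\bar u)>0$ is a zero of $\varphi$.
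\end{lemma}

\begin{proof}
Boundedness and Lipschitz continuity are clear. Let $\phi$ be the sum in \eqref{Hdef}, so that $\|\phi\|_1\le1$. If $u_i<0$, every $w$ with $\psi_w(\bar u)>0$ has $w_i=0$, and hence $\phi_i\ge0$. Likewise $\phi_i\le0$ if $u_i>N-1$. In both cases $H_i(u)u_i\ge0$ and $|H_i(u)|\ge|\phi_i|$. In the remaining coordinates, $H_i(u)=-\phi_i$ and $|u_i|\le N$. It follows that $H(u)^Tu\ge-N$ and $\|H(u)\|_1\ge\|\phi\|_1$.

The points $w$ with $\psi_w(\bar u)>0$ are vertices of one unit cell, so no two of them carry opposite unit vectors. If none of them is a zero, then $\|\phi\|_1=1$, and so $\|H(u)\|\ge1/\sqrt m$.
\end{proof}

A small copy of $H$ violates \eqref{minty} only slightly. We offset this violation by a weak drift in $2+2\beta$ further coordinates, centered at a hidden point. The drift is concealed by rare Bernoulli multipliers, a device taken from Arjevani et al.\ \cite{ACD}. An algorithm must then either detect the drift or solve the Brouwer problem.

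\begin{theorem}\label{thm:lower}
Consider the problems with $X=\R^n$ and $x_0=0$ that satisfy Assumption \ref{ass:lip} with $L=1$ and have a unique solution, which is a Minty point and lies in $\B$. Suppose that a randomized algorithm makes at most $T$ oracle calls and, on each such problem, outputs $x$ with $\|F(x)\|\le\eps$ with probability at least $\frac23$. Then for all sufficiently small $\eps$,
\[
T\ge c\,\eps^{-\underline p_\beta(n)}\log^{-5}(1/\eps).
\]
\end{theorem}

\begin{proof}
First take $f_\pm(x,\xi):=x\pm\frac B{2\eps}e_1$, where $B$ is Bernoulli with mean $4\eps^2$. Both problems are admissible. Their means are $x\pm2\eps e_1$, so no output is correct for both. If $T\le1/(32\eps^2)$, then with probability at least $\frac78$ every sample used has $B=0$ and the two runs coincide. The two success probabilities then sum to at most $\frac98<\frac43$. This settles the case $n\le3+4\beta$.

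Let now $n>3+4\beta$, $\kappa:=2+2\beta$ and $m:=n-\kappa\ge\kappa$. Write $x=(u,y)\in\R^m\times\R^\kappa$.

\medskip\noindent\emph{Step 1: the instances.} For a small $\delta>0$, put
\[
N:=\lfloor\delta^{-\kappa/(m+1)}\rfloor,\qquad\tau:=\delta\sqrt N\in[\delta,\sqrt\delta],\qquad\chi(y):=\min\{1,\|y\|^2/\tau^2\}.
\]
Choose $l\ge1$ with $2^{l-1}\tau\in(\frac12,1]$, so that $l\le C\log(1/\delta)$. Let $r_j:=2^j\tau$ for $0\le j<l$, and $r_l:=1$. Define
\[
g_j(y):=\frac{8\tau^2}{r_j^2}\Big(2-\frac{\|y\|}{r_j}\Big)_+y\quad(j<l),\qquad g_l(y):=8\tau^2\,\Pi_\B(y).
\]
Each $g_j$ is bounded by $8\tau^2/r_j$, is $C\tau^2/r_j^2$-Lipschitz, and satisfies $g_j(y)^Ty\ge0$. Moreover,
\begin{equation}\label{drift}
\sum_{j=0}^lg_j(y)^Ty\ge2\tau^2\chi(y).
\end{equation}
To check this, keep only the term $g_0$ if $\|y\|\le\tau$, the term $g_j$ if $r_{j-1}<\|y\|\le r_j$ with $j<l$, and the term $g_l$ if $\|y\|>\frac12$.

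A sample $\xi$ consists of independent Bernoulli variables $B_0,\dots,B_l$ and $B'_w$, $w\in\mathcal G$, with means
\[
\E B_j=\pi_j:=\tau^4/r_j^\kappa\le1,\qquad\E B'_w=\pi':=\delta^{4-\kappa}\le1.
\]
Let $H_\xi$ be given by \eqref{Hdef} with $\varphi(w)B'_w/\pi'$ in place of $\varphi(w)$. For $\theta$ in the unit ball of $\R^\kappa$, set
\[
f(x,\xi):=\Big(\delta H_\xi(u/\delta)+\frac{B_0}{\pi_0}\,\delta\big(1-\chi(y-\theta)\big)(\operatorname{cl}-H)(u/\delta),\ \ \sum_{j=0}^l\frac{B_j}{\pi_j}\,g_j(y-\theta)\Big).
\]
With $\chi=\chi(y-\theta)$, its mean is
\begin{equation}\label{mean}
F(x)=\Big(\delta\chi H(u/\delta)+\delta(1-\chi)\operatorname{cl}(u/\delta),\ \ \sum_{j=0}^lg_j(y-\theta)\Big).
\end{equation}

\medskip\noindent\emph{Step 2: admissibility.} Let $x^*:=(0,\theta)$, so that $F(x^*)=0$. By Lemma \ref{lem:H}, $\delta H(u/\delta)^Tu\ge-\delta^2N=-\tau^2$. With \eqref{drift}, this gives
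\[
F(x)^T(x-x^*)\ge\tau^2\chi+(1-\chi)\,\delta\operatorname{cl}(u/\delta)^Tu>0\qquad(x\ne x^*).
\]
Thus $x^*$ is a Minty point and the only solution.

The map $F$ is $C$-Lipschitz, because $\chi$ is $2/\tau$-Lipschitz, $\delta\le\tau$, and $\sum_j\tau^2/r_j^2\le C$. Next, $\pi'\ge\delta^2$ and $\pi_0=\tau^{4-\kappa}\ge\delta^2$. So Minkowski's inequality gives
\[
|f(x,\xi)|_2\le C+\sum_{j=0}^l\frac{8\tau^2}{r_j\sqrt{\pi_j}}=C+8\sum_{j=0}^lr_j^\beta\le Cl.
\]
If $\beta=1$, then $\pi'=\pi_0=1$ and the first block of $f$ is deterministic. In that case $f(\cdot,\xi)$ is Lipschitz with modulus $L(\xi):=C+C\sum_jB_j\tau^2/(\pi_jr_j^2)$. Since $\sqrt{\pi_j}=\tau^2/r_j^2$, we get $|L(\xi)|_2\le Cl$.

Hence $f/(C_1\log(1/\delta))$ is admissible for a suitable $C_1=C_1(n)\ge1$. Choose $\delta$ so that
\[
C_1\eps\log(1/\delta)=\frac\delta{2\sqrt m}.
\]
For small $\eps$ we have $\eps\le\delta\le C\eps\log(1/\eps)$. After rescaling its input, the algorithm run on $f$ finds $x$ with $\|F(x)\|<\delta/\sqrt m$ with probability at least $\frac23$, for every $\varphi$ and $\theta$.

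\medskip\noindent\emph{Step 3: the drift is rarely seen.} Suppose that
\begin{equation}\label{small}
T\le\frac1{200(l+1)\tau^4}.
\end{equation}
Fix $\varphi$, and let $\theta$ be uniform in the unit ball. With the same samples and internal randomness, run the algorithm for at most $T$ calls on the reference oracle $f^0(x,\xi):=(\delta H_\xi(u/\delta),0)$. This reference run is independent of $\theta$ and of the variables $B_j$ of all samples.

Consider one of its calls, at a point $(u,y)$. The answers of $f$ and $f^0$ can differ only if $B_l=1$, or if $B_j=1$ and $\|y-\theta\|<2r_j$ for some $j<l$. This has probability at most
\[
\pi_l+\sum_{j<l}\pi_j(2r_j)^\kappa\le16(l+1)\tau^4.
\]
The output $(\hat u,\hat y)$ of the reference run satisfies $\|\hat y-\theta\|<\tau$ with probability at most $\tau^\kappa$. So for small $\delta$, with probability at least $\frac56$ the two runs coincide and $\chi(\hat y-\theta)=1$. By \eqref{mean}, the reference run therefore satisfies
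\begin{equation}\label{ref}
\mathbb P\big(\|H(\hat u/\delta)\|<1/\sqrt m\big)\ge\tfrac23-\tfrac16=\tfrac12.
\end{equation}

\medskip\noindent\emph{Step 4: reduction to the Brouwer problem.} The reference run can be simulated with queries to $\varphi$. A call inspects at most $2^m$ variables $B'_w$ of its sample, and $\varphi(w)$ is needed only when such a variable equals $1$. A variable inspected for the first time is independent of the past. So if answers are stored, the expected number of queries to $\varphi$ is at most $2^mT\pi'$.

Abort the simulation if it would need more than $4\cdot2^mT\pi'$ queries. By Markov's inequality, this has probability at most $\frac14$. By \eqref{ref} and Lemma \ref{lem:H}, another $2^m$ queries then find a zero of $\varphi$ with overall probability at least $\frac14$. This holds for every $\varphi$, so Lemma \ref{lem:ct} gives $2^m(4T\pi'+1)\ge c_mN^{m-1}$. As $m\ge2$ and $N$ is large,
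\[
T\ge cN^{m-1}\delta^{\kappa-4}\ge c\,\delta^{-4}N^{-2}=c\,\tau^{-4},
\]
where we used $N^{m+1}\delta^\kappa\ge c$.

Whether or not \eqref{small} holds, we conclude that
\[
T\ge\frac c{l\tau^4}\ge\frac{c\,\delta^{-4+2\kappa/(m+1)}}{\log(1/\delta)}=\frac{c\,\delta^{-\underline p_\beta(n)}}{\log(1/\delta)}.
\]
The theorem follows from $\eps\le\delta\le C\eps\log(1/\eps)$ and $\underline p_\beta(n)<4$.
\end{proof}

\begin{remark}
For $X=\R^n$, both $\res(x)$ and the Euclidean natural residual with unit stepsize equal $\|F(x)\|$. In the hard instances every solution is a Minty point, and for $\beta=1$ each sample is Lipschitz with a square-integrable modulus. So the lower bound also applies under the Minty assumption of \cite{LHH} and the pathwise Lipschitz assumption of \cite{I19} with second moments.
\end{remark}

\section{Conclusion}

In every fixed dimension, a Lipschitz SVI with a Minty point can be solved with an oracle complexity exponent below $4$, by a method that needs no problem constants. Up to logarithmic factors, the complexity is $\eps^{-4+8/(n-3)}$ for Lipschitz samples and $n\ge11$, and $\eps^{-4+4/(n-1)}$ for a Lipschitz mean and $n\ge5$. For Lipschitz samples and $n\le6$, it is $\eps^{-2-o(1)}$, essentially the cost of estimating $F$ at a single point. The six cases left open in Table \ref{tab} remain to be settled. We have not tested the method numerically, and a version with moderate dependence on $n$ would be of interest.

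{\footnotesize
\begin{thebibliography}{99}
\bibitem{A26} A. Alacaoglu, How to make the gradient mapping small for constrained stochastic min-max problems and beyond, arXiv:2609.08380, 2026.
\bibitem{AK} A. Alacaoglu, J.-H. Kim, Solving stochastic variational inequalities without the bounded variance assumption, arXiv:2602.05531, 2026.
\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.
\bibitem{ACD} Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023).
\bibitem{BM} S. Bubeck, D. Mikulincer, How to trap a gradient flow, COLT, 2020.
\bibitem{CL} L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024).
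\bibitem{CD} X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM 55 (2008), Article 13.
\bibitem{CT} X. Chen, S.-H. Teng, Paths beyond local search: a nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088; conference version in FOCS, 2007.
\bibitem{FP} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.
\bibitem{H} S. Heinrich, Multilevel Monte Carlo methods, in: Large-Scale Scientific Computing, Springer, 2001.
\bibitem{HPV} M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989).
\bibitem{I17} A.N. Iusem, A. Jofr\'e, R.I. Oliveira, P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities, SIAM J. Optim. 27 (2017).
\bibitem{I19} A.N. Iusem, A. Jofr\'e, R.I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, SIAM J. Optim. 29 (2019).
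\bibitem{JO} Y. Jeong, T. Otsuka, Breaking the stochasticity barrier: an adaptive variance-reduced method for variational inequalities, arXiv:2601.23034, 2026.
\bibitem{J} F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, 1948.
\bibitem{KLL} G. Kotsalis, G. Lan, T. Li, Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation, SIAM J. Optim. 32 (2022).
\bibitem{LHH} X.-J. Long, Y.-H. He, N.-J. Huang, Variance-based Bregman extragradient algorithm with line search for solving stochastic variational inequalities, arXiv:2208.14069, 2022.
\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{P} T. Pethick, O. Fercoq, P. Latafat, P. Patrinos, V. Cevher, Solving stochastic weak Minty variational inequalities without increasing batch size, ICLR, 2023.
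\bibitem{R} S.M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res. 17 (1992).
\bibitem{SFJ} A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691, 2026.
\bibitem{TKE} S.P. Tarasov, L.G. Khachiyan, I.I. Erlikh, The method of inscribed ellipsoids, Soviet Math. Dokl. 37 (1988).
\bibitem{V} S.A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993).
\bibitem{XSX} Z. Xiao, U.V. Shanbhag, Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants, arXiv:2610.41065, 2026.
\end{thebibliography}}

\end{document}
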